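# Which Forgetting Curves Reach the Friedkin-Johnsen Equilibrium Fastest?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Friedkin-Johnsen model with limited information, each agent hears one random neighbor per round and responds to the average of all she has heard. The error decays roughly as $t^{-\min(1/2,\rho)}$, where $\rho$ is the smallest self confidence. We let the weight of an observation fade with its age, and determine the worst-case convergence exponent of every forgetting curve. The best exponent that a power law can guarantee solves $\sin(\pi a)/(\pi a)=1-\rho$, capped at $1/2$, so it still vanishes with $\rho$. Yet some curves attain exponent $1/2$ on every instance. They are exactly those whose elasticity, read at a logarithmically random age, is asymptotically a fair coin on $\{0,1\}$. We construct such curves explicitly and show that they have no regret.

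**Keywords:** Opinion dynamics · Limited information · Fading memory.

## 1 Introduction

### 1.1 Friedkin-Johnsen Model with Forgetting

An instance $I=(G,s,\alpha)$ of the Friedkin-Johnsen model [3] consists of an undirected graph on $n$ agents without isolated nodes, internal opinions $s_i\in[0,1]$, and self confidence coefficients $\alpha_i\in(0,1]$. With $N_i$ the set of neighbors of $i$, its equilibrium is the unique solution of
$$x_i^*=(1-\alpha_i)\frac{\sum_{j\in N_i}x_j^*}{|N_i|}+\alpha_is_i .$$
This is also the Nash equilibrium of the opinion game of [4].

We use the unlabeled setting of [1]. Initially $x_i(0)=s_i$. At round $t\ge1$, agent $i$ receives $O_i(t)=x_j(t-1)$, where $j\in N_i$ is drawn uniformly and independently. In [1], and for weighted graphs in [2], she responds to the plain average of $O_i(1),\dots,O_i(t)$. This rule has no regret, and its expected error is $O(\sqrt{\log n}\,(\log t)^2/t^{\min(1/2,\rho)})$ for $\rho=\min_i\alpha_i$.

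The rule is slow because outdated opinions are never forgotten. Forgetting them too quickly, however, leaves too few samples to average out the noise. We ask how the agents should forget.

**Definition 1.** *A forgetting curve is a sequence $w_1\ge w_2\ge\dots\ge0$ with $w_1>0$. Let $W_t=w_1+\dots+w_t$. The update rule of the curve is*
$$x_i(t)=(1-\alpha_i)\frac{\sum_{k=1}^{t}w_k\,O_i(t+1-k)}{W_t}+\alpha_is_i. \tag{1}$$

The rule of [1] is the case $w\equiv1$. Sliding windows and exponential discounting are other examples. So are power laws, a standard description of human forgetting [5]. In a model of synaptic memory, Benna and Fusi [6] single out the decay $k^{-1/2}$ and realize it with geometrically spaced time scales.

In opinion dynamics, gossip with a constant step is known to keep fluctuating [7]. Memory kernels and finite windows have been studied in other models [8, 9]. The rule of [1] is also synchronous temporal difference learning with step size $1/t$, whose slowness is classical [10]. The known remedy is a different step size. For example, $1/(1+\rho t)$ gives the rate $t^{-1/2}$, up to logarithms and powers of $\rho$ [11].

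That rate is therefore not new in itself. But a step size weights an observation by its *date*, whereas (1) weights it by its *age*, and the two descriptions agree only for geometric weights. We know of no earlier convergence rate for (1) with a nonconstant curve, and of no classification of these curves.

### 1.2 Our Results

For a positive sequence $f$, let $\operatorname{rate}(f)=\liminf_{t\to\infty}\frac{-\ln f(t)}{\ln t}$. We write $\operatorname{err}(t)=\mathbf E\,\|x(t)-x^*\|_\infty$.

**Definition 2.** *For $\rho\in(0,1)$, let $a(w,\rho)$ be the infimum of $\operatorname{rate}(\operatorname{err})$ over all instances with $\min_i\alpha_i\ge\rho$. The exponent of the curve is $a(w)=\inf_\rho a(w,\rho)$.*

**Definition 3.** *The elasticity at age $k$ is $\gamma_k=kw_k/W_k\in[0,1]$. We denote by $\nu_t$ the law of $\gamma_k$ when $k\in\{1,\dots,t\}$ is drawn with probability proportional to $1/k$.*

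At round $k$, the elasticity compares the weight of the oldest observation with the average weight. A value near $1$ means almost perfect recall, and a value near $0$ means that the distant past is ignored. Our main result says that an optimal curve must alternate between these two extremes, with half of all time scales given to each.

**Theorem 1.** *Every curve has $a(w)\le1/2$, and*
$$a(w)=\tfrac12\iff \nu_t\to\tfrac12\delta_0+\tfrac12\delta_1\ \text{ weakly}.$$
*More generally, if $\nu_t\to\nu$ weakly, then $a(w)=\min\{\int\gamma\,d\nu(\gamma),\ \nu(\{0\})\}$.*

This follows from a formula that needs no regularity assumption. Define
$$\sigma_t=\frac{\big(\sum_{k\le t}w_k^2\big)^{1/2}}{W_t},\qquad Z_\varepsilon(r,t)=\sum_{\substack{r<k\le t\\ \gamma_k\le\varepsilon}}\frac1k,\qquad D_\varepsilon(t)=\max_{1\le r\le t}\frac{e^{-Z_\varepsilon(r,t)}}{\sqrt r}.$$
Here $\sigma_t$ is the direct sampling noise. The term $D_\varepsilon$ tracks an error of size $r^{-1/2}$ that is present at round $r$. When self confidence is low, this error dissipates only during rounds of small elasticity.

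**Theorem 2.** *For every forgetting curve,*
$$a(w)=\min\Big\{\operatorname{rate}(\sigma),\ \lim_{\varepsilon\downarrow0}\operatorname{rate}(D_\varepsilon)\Big\}.$$

In particular, every power law has $a(w)=0$. For these curves we also find the exponent at each fixed $\rho$.

**Theorem 3.** *Let $w_k=k^{\gamma-1}$ with $\gamma\in(0,1]$. Then $a(w,\rho)=\min\{1/2,\gamma,b\}$, where $b\in(0,1)$ is the unique solution of*
$$(1-\rho)\,\frac{\Gamma(1+\gamma)\Gamma(1-b)}{\Gamma(1+\gamma-b)}=1.$$
*The maximum over $\gamma$ is $\min\{1/2,a_*\}$, where $a_*\in(0,1)$ solves $\frac{\sin\pi a_*}{\pi a_*}=1-\rho$.*

For $\gamma=1$ we get $b=\rho$, so the exponent of [1] is tight. As $\rho\to0$, the best power law improves it to $a_*\sim\sqrt{6\rho}/\pi$. A power law can reach $1/2$ exactly when $\rho\ge1-2/\pi$.

Optimal curves can be built from exponentials with increasingly separated time scales. Take integers $4\le R_1\le R_2\le\cdots$ tending to infinity. Put $L_1=1$, $L_{m+1}=R_mL_m$, and
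$$w_k=\sum_{j\ge1}\frac{2^j}{L_j}\,e^{-k/L_j^2}. \tag{2}$$

**Theorem 4.** *Let $\min_i\alpha_i\ge\rho$.*

*(a) For the curve (2) and $L_m^2\le t<L_{m+1}^2$, we have $\operatorname{err}(t)\le C(w,\rho)\sqrt{R_m\ln(2n)/t}$. Hence, for every $\omega(t)\to\infty$, a single curve has error $O(\omega(t)/\sqrt t)$ on every instance.*

*(b) For $\delta\in(0,1)$, the choice $R_m=\lceil4L_m^\delta\rceil$ gives $\operatorname{err}(t)\le(2/\rho)^{C/\delta^2}\sqrt{\ln(2n)}\;t^{-1/2+2\delta}$, with $C$ universal.*

*(c) No curve has error $O(1/\sqrt t)$ on every instance, even with instance-dependent constants.*

These curves do not depend on $\rho$ or on the graph. By (b), one fixed curve reaches error $\varepsilon$ in $\operatorname{poly}(1/\rho,1/\varepsilon,\log n)$ rounds. For perfect recall, the exponent of $1/\varepsilon$ is $\max(2,1/\rho)$.

Finally, every log-convex curve with $W_t\to\infty$ has no regret (Theorem 5). For example, $R_m=2(m+1)$ gives the curve
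$$w_k\propto\sum_{m\ge1}\frac1{m!}\exp\Big(-\frac{k}{4^{m-1}(m!)^2}\Big),$$
which has error $O_\rho(\sqrt{\log n\,\log t/t})$ and regret $O(\sqrt T)$.

## 2 Fading memory with limited information

We first remove the graph from the problem. Scaling $w$ does not change (1), so outside Section 6 we assume $w_1=1$. For $0\le\tau<t$, let $p_t(\tau)=w_{t-\tau}/W_t$. This is a probability vector, nondecreasing in $\tau$. Since $w$ is nonincreasing, so is $W_k/k$, and
$$\frac{\gamma_t}{t}\le p_t(\tau)\le\frac1{t-\tau}. \tag{3}$$

**Definition 4.** *For $\lambda\in(0,1)$ and $0\le\tau<t$, let*
$$g_\lambda(t,\tau)=p_t(\tau)+\lambda\sum_{\tau<u<t}p_t(u)\,g_\lambda(u,\tau),\qquad V_\lambda(t)=\Big(\sum_{\tau<t}g_\lambda(t,\tau)^2\Big)^{1/2}. \tag{4}$$

Note that $V_\lambda(t)\ge\sigma_t\ge\max\{t^{-1/2},1/W_t\}$. We need the following standard bound.

**Lemma 1 (Azuma-Hoeffding).** *Let $M$ be a sum of martingale differences bounded in absolute value by constants $c_\tau$, and let $V^2=\sum c_\tau^2$. Then $\mathbf E e^{yM}\le e^{y^2V^2/2}$ for all real $y$. Consequently $\mathbf EM^4\le16V^4$, and any $n$ such sums satisfy $\mathbf E\max_i|M_i|\le V\sqrt{2\ln(2n)}$.*

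**Lemma 2.** *Every instance with $\min_i\alpha_i\ge\rho$ satisfies $\operatorname{err}(t)\le3\sqrt{\ln(2n)}\,V_{1-\rho}(t)$. Conversely, for $0<\lambda<1-\rho$, there are an instance on a cycle with $\min_i\alpha_i\ge\rho$ and a constant $c>0$ such that $\operatorname{err}(t)\ge cV_\lambda(t)$ for all $t\ge1$.*

*Proof.* Let $P$ be the random walk matrix of $G$, let $Q=\operatorname{diag}(1-\alpha_i)P$, and let $\eta(t)=x(t)-x^*$. The variables
$$\xi_i(\tau)=(1-\alpha_i)\big(O_i(\tau+1)-(Px(\tau))_i\big)$$
are martingale differences bounded by $1$. Given the past, they are independent over $i$. By (1), $\eta(t)=\sum_{\tau<t}p_t(\tau)(Q\eta(\tau)+\xi(\tau))$. Hence
$$\eta(t)=A(t,0)Q\eta(0)+\sum_{\tau<t}A(t,\tau)\xi(\tau), \tag{5}$$
where the deterministic matrices $A(t,\tau)$ are defined by (4) with $Q$ in place of $\lambda$. By induction, $\|A(t,\tau)\|_{\infty\to\infty}\le g_{1-\rho}(t,\tau)$. The first term of (5) therefore has norm at most $V_{1-\rho}(t)$, and Lemma 1 bounds the second. This proves the upper bound.

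For the converse, take a cycle on $\{0,\dots,n-1\}$, with $n\ge5$ so large that $\alpha=1-\lambda/\cos(2\pi/n)\ge\rho$. Put $\alpha_i=\alpha$, $\phi_i=\cos(2\pi i/n)$ and $s_i=(1+\phi_i)/2$. Then $Q$ is symmetric and $Q\phi=\lambda\phi$. By (5), the variable $Y=\langle\phi,\eta(t)\rangle$ satisfies
$$M:=Y-\mathbf EY=\sum_{\tau<t}g_\lambda(t,\tau)\langle\phi,\xi(\tau)\rangle .$$
Induction in (1) gives $\mathbf Ex_i(\tau)=(1+c_\tau\phi_i)/2$ with $c_\tau\ge\alpha$. Keeping only the contribution of agent $1$, we get
$$\mathbf E\langle\phi,\xi(\tau)\rangle^2\ge\frac{\phi_1^2(1-\alpha)^2}{4}\,\mathbf E\big(x_0(\tau)-x_2(\tau)\big)^2\ge\frac{\phi_1^2(1-\alpha)^2\alpha^2(1-\phi_2)^2}{16}=:c'>0.$$
Thus $\mathbf EM^2\ge c'V_\lambda(t)^2$, while $\mathbf EM^4\le16n^4V_\lambda(t)^4$. Hölder's inequality gives $\mathbf E|M|\ge(\mathbf EM^2)^{3/2}/(\mathbf EM^4)^{1/2}$. Since $\mathbf E|M|\le2\mathbf E|Y|\le2n\operatorname{err}(t)$, the claim follows. ∎

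The first part uses only that $P$ is stochastic. All our upper bounds therefore hold for weighted directed networks as well.

## 3 Upper bound

Fix $\rho\in(0,1)$. Throughout this section,
$$\lambda=1-\rho,\qquad K=\lceil256/\rho^4\rceil,\qquad \varepsilon=K^{-3},\qquad \mu=1-3\rho/8.$$

**Lemma 3.** *There is a universal constant $C$ such that, for every curve and every $t\ge1$,*
$$V_\lambda(t)\le\frac{2\sigma_t}{\rho}+\frac{C}{\rho^7}\Big(\sum_{r=1}^t\frac1{r^2}\Big(\frac rt\Big)^{\rho/2}e^{-2\mu Z_\varepsilon(r,t)}\Big)^{1/2}.$$

For the proof we construct a comparison function. It decays almost like $1/t$ after ages of small elasticity, and slowly elsewhere. Let $S=\{k\ge1:\gamma_{\lceil k/K\rceil}\le\varepsilon\}$, and put
$$\theta_k=\begin{cases}1-\rho/8&k\in S,\\ \rho/4&k\notin S,\end{cases}\qquad h(t)=\prod_{k=1}^t\Big(1-\frac{\theta_k}k\Big),\qquad h(0)=1.$$
The function $h$ is positive and decreasing. Since $kh(k)-(k-1)h(k-1)=(1-\theta_k)h(k-1)$, the function $th(t)$ is increasing, and
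$$th(t)=\sum_{u<t}(1-\theta_{u+1})h(u)\ge\frac\rho8\sum_{u<t}h(u). \tag{6}$$

**Lemma 4.** *For all $t\ge1$, $\ \sum_{u<t}p_t(u)h(u)\le(1+\rho)h(t)$.*

*Proof.* Let $r=\lfloor t/K\rfloor$.

*Case 1: $S\cap(r,t]$ is empty.* As $p_t$ is nondecreasing and $h$ is decreasing, Chebyshev's sum inequality bounds the left side by $\frac1t\sum_{u<t}h(u)$. By (6),
$$\sum_{r\le u<t}h(u)\le\frac{th(t)}{1-\rho/4},\qquad \sum_{u<r}h(u)\le\frac8\rho\,rh(r).$$
Moreover,
$$\frac{rh(r)}{th(t)}=\prod_{k=r+1}^t\frac{k-1}{k-\rho/4}\le\prod_{k=r+1}^t\sqrt{\frac{k-1}k}=\sqrt{\frac rt}\le\frac{\rho^2}{16}.$$
The total is at most $(1+\rho/3+\rho/2)h(t)$.

*Case 2: some $k\in S$ lies in $(r,t]$.* Put $\ell=\lceil k/K\rceil$. Then $t/K^2\le\ell\le t$ and $\ell-1<t/K$. If $t-u\ge\ell$, then
$$p_t(u)\le\frac{w_\ell}{W_\ell}=\frac{\gamma_\ell}\ell\le\frac1{Kt}.$$
By (6), these terms contribute at most $\frac8{K\rho}h(t)\le\frac\rho2h(t)$. Every other $u$ exceeds $t(1-1/K)$, and so $h(u)\le th(t)/u\le(1+\rho/3)h(t)$. Adding the two contributions proves the claim. ∎

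Next we bound the influence of a single old observation. We write $g=g_\lambda$.

**Lemma 5.** *If $\tau\ge1$ and $t>3\tau/2$, then $g(t,\tau)\le\dfrac4{\rho^3}\dfrac{h(t)}{\tau h(\tau)}$. Also, $g(t,0)\le\dfrac1{\rho^2}\dfrac{h(t)}{h(1)}$ for all $t\ge1$.*

*Proof.* Expanding (4) gives
$$g(u,\tau)=\sum_{m\ge1}\lambda^{m-1}\sum_{u=u_0>\dots>u_m=\tau}\ \prod_{j=1}^m\frac{w_{u_{j-1}-u_j}}{W_{u_{j-1}}}.$$
Suppose that $\tau<u\le2\tau$. Then every jump has length at most $\tau$, and every denominator is at least $W_\tau$. Let $q$ be the probability distribution $q_k=w_k/W_\tau$ on $\{1,\dots,\tau\}$, and let $q^{*m}$ be its $m$-fold convolution. We obtain
$$g(u,\tau)\le\sum_{m\ge1}\lambda^{m-1}q^{*m}(u-\tau).$$
Since $kq_k\le1$, symmetry among the $m$ summands gives $j\,q^{*m}(j)=m\sum_kkq_k\,q^{*(m-1)}(j-k)\le m$. Consequently,
$$\sum_{\tau<u\le2\tau}g(u,\tau)\le\frac1\rho,\qquad g(u,\tau)\le\frac1{\rho^2(u-\tau)}\quad(\tau<u\le2\tau). \tag{7}$$

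Put $H(t)=h(t)/(\tau h(\tau))$, so that $H(t)\ge1/t$ for $t\ge\tau$. For $3\tau/2<t\le2\tau$, (7) gives $g(t,\tau)\le3/(\rho^2t)$, which suffices.

For $t>2\tau$ we use induction. By (3), $p_t(u)\le4/t$ for $u\le3\tau/2$. We split (4) at $3\tau/2$, apply (7) to the first part, and apply the induction hypothesis and Lemma 4 to the second:
$$g(t,\tau)\le\frac4t\Big(1+\frac\lambda\rho\Big)+\lambda(1+\rho)\frac4{\rho^3}H(t)\le\Big(\frac4\rho+(1-\rho^2)\frac4{\rho^3}\Big)H(t)=\frac4{\rho^3}H(t).$$

For $\tau=0$ we have $p_t(0)\le1/t\le h(t)/h(1)$. The claim follows from (4) and Lemma 4 by induction, since $1+(1-\rho^2)/\rho^2=1/\rho^2$. ∎

*Proof (of Lemma 3).* For $t/2<u\le t$, let $B_u$ be the Euclidean norm of $(g(u,\tau))_{t/2<\tau<u}$. The triangle inequality in (4) gives
$$B_u\le\sigma_u+\lambda\max_{t/2<u'\le t}B_{u'}.$$
Since $\sigma_u\le\sigma_tW_t/W_u\le2\sigma_t$, we get $B_t\le2\sigma_t/\rho$. Lemma 5 covers all $\tau\le t/2$, so
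$$V_\lambda(t)\le\frac{2\sigma_t}\rho+\frac5{\rho^3}\Big(\sum_{r=1}^t\frac{h(t)^2}{r^2h(r)^2}\Big)^{1/2}. \tag{8}$$

Each $j\in(r,t/K]$ with $\gamma_j\le\varepsilon$ contributes the block of integers $(K(j-1),Kj]$ to $S\cap(r,t]$. The sum of $1/k$ over this block is at least $1/j$. Also, $\sum_{t/K<j\le t}1/j\le1+\ln K$. Therefore
$$\sum_{r<k\le t}\frac{\theta_k}k\ge\frac\rho4\ln\frac t{2r}+\mu\big(Z_\varepsilon(r,t)-1-\ln K\big).$$
Hence $h(t)/h(r)\le2eK\,(r/t)^{\rho/4}e^{-\mu Z_\varepsilon(r,t)}$. Substituting this in (8) completes the proof. ∎

## 4 Lower bound

We now show that rounds of large elasticity remove almost none of the accumulated error.

**Lemma 6.** *For $\varepsilon\in(0,1)$ and $\lambda=1-\varepsilon^2$, we have $\operatorname{rate}(V_\lambda)\le\operatorname{rate}(D_\varepsilon)+\varepsilon$.*

*Proof.* Fix $r\ge1$. Define $v(t)=1$ for $0\le t<r$, and $v(t)=\lambda\sum_{u<t}p_t(u)v(u)$ for $t\ge r$. Summing (4) over $\tau<r$ shows by induction that $\sum_{\tau<r}g_\lambda(t,\tau)\ge v(t)$ for $t\ge r$. By Cauchy-Schwarz,
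$$v(t)\le\sqrt r\,V_\lambda(t)\qquad(t\ge r). \tag{9}$$

We claim that $v$ is nonincreasing. For $j<t$ we have $\sum_{u\ge j}p_t(u)=W_{t-j}/W_t$. This is nondecreasing in $t$, because $W_{k+1}/W_k$ is nonincreasing in $k$. So $p_{t+1}$ stochastically dominates $p_t$. Thus, if $t\ge r$ and $v$ is nonincreasing up to $t$, then $v(t+1)\le v(t)$. Since $v(r)=\lambda<1$, the claim follows.

Let $\bar v(t)=\frac1t\sum_{u<t}v(u)$. By (3), $p_t$ is a mixture that gives weight $\gamma_t$ to the uniform distribution. Hence, for $t\ge r$,
$$v(t)\ge\lambda\big(\gamma_t\bar v(t)+(1-\gamma_t)v(t)\big).$$
Equivalently, $v(t)\ge(1-\beta_t)\bar v(t)$, where $\beta_t=(1-\lambda)/(1-\lambda+\lambda\gamma_t)$. It follows that
$$\bar v(t+1)\ge\Big(1-\frac{\beta_t}{t+1}\Big)\bar v(t)\ge e^{-\beta_t/t}\,\bar v(t).$$
We always have $\beta_t\le1$, and $\beta_t\le\varepsilon^2/\gamma_t\le\varepsilon$ when $\gamma_t>\varepsilon$. As $\bar v(r)=1$,
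$$\bar v(t+1)\ge e^{-1}\,t^{-\varepsilon}e^{-Z_\varepsilon(r,t)}\qquad(t\ge r). \tag{10}$$

If $\operatorname{rate}(V_\lambda)\le0$ there is nothing to prove, since $D_\varepsilon\le1$. Otherwise take $0<a<\operatorname{rate}(V_\lambda)\le1/2$, and $C\ge1$ with $V_\lambda(u)\le C(u+1)^{-a}$ for all $u\ge1$. Then $v(u)\le C\sqrt r\,(u+1)^{-a}$ for every $u\ge0$. For $u\ge r$ this is (9), and for $u<r$ it holds because $a\le1/2$.

Averaging gives $\bar v(t+1)\le2C\sqrt r\,t^{-a}$. The constant $C$ does not depend on $r$, so (10) yields $D_\varepsilon(t)\le2eC\,t^{\varepsilon-a}$. Now let $a$ increase to $\operatorname{rate}(V_\lambda)$. ∎

*Proof (of Theorem 2).* The quantity $\operatorname{rate}(D_\varepsilon)$ is nondecreasing in $\varepsilon$. Let $d$ be its limit as $\varepsilon\downarrow0$. By Lemma 2, $a(w)\le\operatorname{rate}(V_\lambda)$ for every $\lambda\in(0,1)$. Lemma 6 and $V_\lambda\ge\sigma$ then give $a(w)\le\min\{\operatorname{rate}(\sigma),d\}$.

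Conversely, fix an instance and any $\rho<\min_i\alpha_i$. The sum in Lemma 3 is at most $(1+\ln t)D_\varepsilon(t)^{2\mu}$. Hence
$$\operatorname{rate}(\operatorname{err})\ge\min\{\operatorname{rate}(\sigma),\ (1-3\rho/8)\,d\}.$$
Letting $\rho\downarrow0$ proves the theorem. ∎

*Proof (of Theorem 1).* The bound $a(w)\le1/2$ follows from $\sigma_t\ge t^{-1/2}$. For $k\ge2$ we have $W_{k-1}/W_k=1-\gamma_k/k$, and so
$$\ln W_t=\sum_{k\le t}\frac{\gamma_k}k+O(1)=\ln t\int\gamma\,d\nu_t+O(1). \tag{11}$$

Suppose that $\nu_t\to\nu$, and let $m$ be the mean of $\nu$. Then $W_t=t^{m+o(1)}$. From $w_k\le W_k/k$ we get $\sum_{k\le t}w_k^2\le t^{\max(0,2m-1)+o(1)}$. Together with $\sigma_t\ge\max\{t^{-1/2},1/W_t\}$, this gives $\operatorname{rate}(\sigma)=\min\{m,1/2\}$.

If $\varepsilon$ is not an atom of $\nu$, then $Z_\varepsilon(r,t)=\nu([0,\varepsilon])\ln(t/r)+o(\ln t)$, uniformly in $r\le t$. Therefore $\operatorname{rate}(D_\varepsilon)=\min\{\nu([0,\varepsilon]),1/2\}$. Theorem 2 now gives $a(w)=\min\{m,\nu(\{0\}),1/2\}$. The last entry is redundant, because $m+\nu(\{0\})\le1$. In particular, the fair coin gives $a(w)=1/2$.

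Finally, suppose only that $a(w)=1/2$, and let $\nu$ be any weak limit point of $(\nu_t)$. By Theorem 2, (11) and $\sigma_t\ge1/W_t$, the mean of $\nu$ is at least $1/2$. By Theorem 2 and $D_\varepsilon(t)\ge e^{-Z_\varepsilon(1,t)}$, we have $\liminf_t\nu_t([0,\varepsilon])\ge1/2$ for every $\varepsilon>0$. The interval is closed, so $\nu([0,\varepsilon])\ge1/2$, and hence $\nu(\{0\})\ge1/2$. The fair coin is the only law on $[0,1]$ with both properties. By compactness, $\nu_t$ converges to it. ∎

## 5 Power law memory

*Proof (of Theorem 3).* Here $W_t\sim t^\gamma/\gamma$ and $\operatorname{rate}(\sigma)=\min\{\gamma,1/2\}$. For $0\le a<1$, convergence of Riemann sums gives
$$t^a\sum_{u=1}^{t-1}p_t(u)u^{-a}\longrightarrow\Phi_\gamma(a):=\gamma\int_0^1(1-x)^{\gamma-1}x^{-a}\,dx=\frac{\Gamma(1+\gamma)\Gamma(1-a)}{\Gamma(1+\gamma-a)}. \tag{12}$$
This is the classical multiplier of the Cesàro mean of order $\gamma$ [12]. With $U$ uniform on $[0,1]$, we have $\Phi_\gamma(a)=\mathbf E(1-U^{1/\gamma})^{-a}$. So $\Phi_\gamma(a)$ is nondecreasing in $\gamma$. As a function of $a$, it increases strictly and continuously from $1$ to $\infty$. In particular, $b$ is well defined.

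Let $0<a<\min\{1/2,\gamma,b\}$ and $\lambda=1-\rho$. By (4),
$$V_\lambda(t)\le\sigma_t+\lambda\sum_{u=1}^{t-1}p_t(u)V_\lambda(u).$$
We have $\sigma_t=O(t^{-a})$ and $\lambda\Phi_\gamma(a)<1$. Induction using (12) gives $V_\lambda(t)=O(t^{-a})$. By Lemma 2, $a(w,\rho)\ge a$.

Now let $b<a<1$, and choose $\lambda<1-\rho$ with $\lambda\Phi_\gamma(a)>1$. The numbers $g_\lambda(t,0)$ are positive and satisfy
$$g_\lambda(t,0)\ge\lambda\sum_{u=1}^{t-1}p_t(u)g_\lambda(u,0).$$
Induction using (12) gives $g_\lambda(t,0)\ge ct^{-a}$ for some $c>0$. Since $V_\lambda(t)\ge\max\{\sigma_t,g_\lambda(t,0)\}$, Lemma 2 yields $a(w,\rho)\le\min\{1/2,\gamma,a\}$. This proves the formula.

A value $a\in(0,1/2]$ is therefore achievable if and only if $(1-\rho)\Phi_\gamma(a)\le1$ for some $\gamma\ge a$. By monotonicity the best choice is $\gamma=a$, and
$$\Phi_a(a)=\Gamma(1+a)\Gamma(1-a)=\frac{\pi a}{\sin\pi a}.\qquad∎$$

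Power laws with $\gamma\le0$ have $W_t=O(\log t)$. Since $\sigma_t\ge1/W_t$, they have $a(w,\rho)=0$ for every $\rho$.

## 6 Memory with separated time scales

In this section $w$ is the curve (2). We call $[L_j^2,L_{j+1}^2)$ the $j$-th *period*. On a logarithmic scale, its first half is $F_j=[L_j^2,L_jL_{j+1}]$. The next lemma shows that the elasticity is small on most of $F_j$.

**Lemma 7.** *For $k$ in the $m$-th period,*
$$W_k\ge\frac{2^m}e\sqrt{\frac k{R_m}},\qquad \sigma_k\le6e\sqrt{\frac{R_m}k},\qquad \gamma_k\le2e\frac{L_m^2}k+4e\frac k{L_mL_{m+1}}.$$

*Proof.* The terms $j=m$ and $j=m+1$ of (2) give $W_k\ge2^mL_m/e$ and $W_k\ge2^mk/(eL_{m+1})$. Their geometric mean is the first bound.

Since $R_j\ge4$, we have $\sum_{j>m}2^j/L_j\le2^{m+2}/L_{m+1}$. Over the ages $1,\dots,k$, the $j$-th term of (2) has Euclidean norm at most $2^j\min\{1,\sqrt k/L_j\}$. These norms sum to at most $6\cdot2^m$, which gives the second bound.

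Using $xe^{-x}\le1/x$ for the terms $j\le m$, we get
$$kw_k\le\frac{2^{m+1}L_m^3}k+\frac{2^{m+2}k}{L_{m+1}}.$$
Dividing by $2^mL_m/e$ gives the third bound. ∎

*Proof (of Theorem 4).* Take $\varepsilon$ and $\mu$ as in Section 3. Put $M=6e/\varepsilon$ and $B=\ln(2M^2)=O(\ln(2/\rho))$. By Lemma 7, $\gamma_k\le\varepsilon$ whenever $ML_j^2\le k\le L_jL_{j+1}/M$.

Let $t$ lie in period $m$, and let $1\le r\le t$. We measure sets by $dy/y$. Twice the measure of $[1,y]\cap\bigcup_jF_j$, minus $\ln y$, rises from $0$ to $\ln R_j$ and returns to $0$ during period $j$. Hence $[r,t]\cap\bigcup_jF_j$ has measure at least $\frac12\ln(t/r)-\frac12\ln R_m$.

Trimming $F_j$ by a factor $M$ at both ends loses at most $2\ln M$. Replacing the integral by a sum loses at most $\ln2$. The total loss on $F_j$ also cannot exceed its measure $\ln R_j$. Thus
$$2Z_\varepsilon(r,t)\ge\ln\frac tr-\ln R_m-2\Delta(r),\qquad \Delta(r)=\sum_j\min\{\ln R_j,B\},$$
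where the sum runs over the periods that meet $[r,t]$. Since $1-\rho/2-\mu=-\rho/8$, Lemmas 3 and 7 give
$$t\,V_{1-\rho}(t)^2\le\frac{CR_m}{\rho^{14}}\Big(1+\sum_{r=1}^t\frac1r\Big(\frac rt\Big)^{\rho/8}e^{2\Delta(r)}\Big). \tag{13}$$
We will use that $\sum_{r\le t}r^{-1}(r/t)^c\le1/c$ for $c\in(0,1]$.

(a) Choose $j_0$ with $\ln R_{j_0}\ge16B/\rho$. Each period $j\ge j_0$ has measure at least $32B/\rho$. At most two periods meet $[r,t]$ without being contained in it. So
$$\Delta(r)\le(j_0+2)B+\frac\rho{32}\ln\frac tr .$$
The sum in (13) is then at most $(16/\rho)e^{2(j_0+2)B}$, and Lemma 2 gives the stated bound. Given $\omega(t)\to\infty$, choose $R_m\to\infty$ with $R_m\le\max\{4,\inf_{t\ge m}\omega(t)^2\}$. This suffices because $L_m^2\ge m$.

(b) Let $J$ be the last index $j\le m$ with $\ln R_j\le B/\delta$, if there is one. The indices up to $J$ contribute at most $\ln L_J+\ln R_J\le2B/\delta^2$ to $\Delta(r)$. Every other index satisfies $B\le\delta\ln R_j$, so together they contribute at most $\delta\ln L_{m+1}\le\delta\ln(5t)$. Also $R_m\le5t^{\delta/2}$. Now (13) gives
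$$t\,V_{1-\rho}(t)^2\le C\rho^{-15}e^{4B/\delta^2}t^{5\delta/2},$$
and Lemma 2 finishes the proof.

(c) Consider any curve with error $O(1/\sqrt t)$ on every instance. By Lemma 2, $\sigma_t^2\le C/t$ for some $C$ and all $t$. Put $N=\lceil4C\rceil$. Cauchy-Schwarz gives $W_k/W_{Nk}\le\sqrt k\,\sigma_{Nk}\le1/2$. Therefore
$$W_k\le W_{Nk}-W_k\le Nkw_k,$$
so $\gamma_k\ge1/N$ for every $k$. Then $D_\varepsilon\equiv1$ for $\varepsilon<1/N$. Theorem 2 gives $a(w)=0$, a contradiction. ∎

## 7 No Regret

It remains to check that these rules are reasonable for a selfish agent. As in [1], she plays $x^t$, then sees an arbitrary $a_t\in[0,1]$ and pays $f^t(x^t)$, where
$$f^t(x)=\alpha(x-s)^2+(1-\alpha)(x-a_t)^2.$$
Under rule (1) she plays $x^1=s$, and $x^{t+1}$ is the minimizer of $F^t=\sum_{k=1}^tw_kf^{t+1-k}$. We again normalize $w_1=1$.

**Theorem 5.** *If $w$ is positive and log-convex, that is, $w_{k+1}^2\le w_kw_{k+2}$ for all $k$, then*
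$$\sum_{t=1}^Tf^t(x^t)\le\min_{x\in[0,1]}\sum_{t=1}^Tf^t(x)+2\sum_{t=1}^T\frac1{W_t}.$$

Power laws and the curves (2) are log-convex. For $w\equiv1$ the theorem recovers the $O(\log T)$ regret of [1]. For $R_m=2(m+1)$, Lemma 7 gives regret $O(\sqrt T)$.

The proof combines the "be the leader" argument [13], also used in [1], with a classical fact.

**Lemma 8 (Kaluza [14]).** *If $w$ is positive and log-convex with $w_1=1$, then the numbers $c_k$ defined by $w_{j+1}=\sum_{k=1}^jc_kw_{j+1-k}$, for $j\ge1$, are nonnegative.*

*Proof (of Theorem 5).* Since $w$ is nonincreasing, the identity in Lemma 8 forces $\sum_kc_k\le1$. It also gives $F^t=f^t+\sum_{k<t}c_kF^{t-k}$. Fix $x\in[0,1]$, and put $d_t=F^t(x)-\min F^t\ge0$. Then
$$f^t(x^{t+1})-f^t(x)=-d_t+\sum_{k<t}c_k\big(F^{t-k}(x)-F^{t-k}(x^{t+1})\big)\le-d_t+\sum_{k<t}c_kd_{t-k}.$$
Summing over $t\le T$ shows that $\sum_tf^t(x^{t+1})\le\sum_tf^t(x)$.

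In passing from $x^t$ to $x^{t+1}$, no old observation gains normalized weight, and the new one receives weight $1/W_t$. Hence $|x^{t+1}-x^t|\le1/W_t$; for $t=1$ this is trivial. Each $f^t$ is $2$-Lipschitz on $[0,1]$, so $f^t(x^t)\le f^t(x^{t+1})+2/W_t$. Summing proves the theorem. ∎
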